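\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\lop}{\operatorname{lop}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{On Hadamard's inversion theorem under estimates\\ on a sequence of spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Uderzo asserts that a continuous self-mapping of $\R^n$ has a
Lipschitz inverse if, near each point, it differs from a strongly regular
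mapping with openness bound at least $\sigma$ by an error with Lipschitz modulus
at most $\mu<\sigma$. It is shown here that the Lipschitz condition can be
replaced by a bound on the size of the error on one sequence of spheres shrinking
to the point. The result holds for mappings from a complete connected metric
space into a normed space, and gives the same Lipschitz constant for the inverse.
It requires a relative error below $1/3$, or below $1/\sqrt2$ if the range is an
inner product space. Both constants are optimal, as shown by mappings from
$\ell_1$ to $\ell_1$ and to $\ell_2$. In $\R^n$, every relative error below $1$
is allowed if the bound holds on all small spheres.
\end{abstract}

\noindent{\bf Keywords:} Global inversion; strong regularity; spherical
estimator; Ekeland's variational principle; topological degree; Hilbert manifold.

\section{Introduction}

Hadamard's inversion theorem \cite{Hada06} draws a global conclusion from
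infinitesimal information: a ${\rm C}^1$ mapping $f:\R^n\to\R^n$ whose
derivatives have uniformly bounded inverses is a diffeomorphism. Pourciau
\cite{Pour82} extended it to locally Lipschitz mappings by means of Clarke's
Jacobian. Uderzo \cite{Uder23}, building on a metric result of Arutyunov and
Zhukovskiy \cite{AruZhu19}, replaced derivatives with approximations that may be
nonlinear and may carry a first-order error.

To state his result, write $\lip(g;x)$ for the infimum of the Lipschitz constants
of $g$ on neighbourhoods of $x$. A mapping $h$ between normed spaces is
{\it strongly regular} around $x$ if there are open neighbourhoods $U$ of $x$ and
$V$ of $h(x)$ such that $h^\sharp(y)=h^{-1}(y)\cap U$ defines a single-valued
Lipschitz mapping on $V$. Its linear openness bound is then
$\lop(h;x)=1/\lip(h^\sharp;h(x))$ (see \cite[Section 3G]{DonRoc14}).

\begin{theorem}[{\cite[Theorem 2.15]{Uder23}}]\label{thm:Uderzo}
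Let $f:\R^n\to\R^n$ be continuous and let $0\le\mu<\sigma$. Suppose that for every
$x\in\R^n$ there is $h_x:\R^n\to\R^n$, with $h_x(x)=f(x)$, such that:
\begin{itemize}
\item[(i)] $h_x$ is strongly regular around $x$ and $\lop(h_x;x)\ge\sigma$;
\item[(ii)] $h_x$ is a strict $\mu$-estimator of $f$ at $x$, that is,
$\lip(f-h_x;x)\le\mu$.
\end{itemize}
Then $f$ is bijective and $f^{-1}$ is Lipschitz with constant $(\sigma-\mu)^{-1}$.
\end{theorem}

Hypothesis (ii) concerns all pairs of points near $x$. Together with (i), it
makes $f$ injective near $x$ by the triangle inequality, so that only the passage
from local to global invertibility remains. Much of the literature is organized
in this way. Local invertibility is assumed in
\cite{AruZhu19,GutJar07,John68,Katr94}, and it is derived from conditions on
pseudo-Jacobians in \cite{JaLaMa19}. The recent Hadamard theorem of Hamamdjiev and
Zlateva \cite{HamZla26} for G\^ateaux smooth mappings uses a bound from
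\cite{IJLZ25} on the oscillation of the derivative, which again provides a strict
estimator. Without strictness, an estimate at one point does not give local
injectivity.

\begin{example}
The function $f(t)=t+2t^2\sin(1/t)$, with $f(0)=0$, differs from the identity by
$O(t^2)$, yet it is injective in no neighbourhood of $0$.
\end{example}

Non-strict estimates become useful when they hold at every point. A
differentiable self-mapping of $\R^n$ without critical points is a local
homeomorphism \cite{RadRad89,Sain02}, a fact closely tied to the
\v Cernavski\u\i--V\"ais\"al\"a theorem on discrete open mappings
\cite{Cern64,Vais66}. For local and global developments see
\cite{BaFeHa16,Gowd04,GuBiSa09,Li21}. Closest to the hypothesis studied below is
the work of Cristea \cite{Cris03}, who considers linear approximations with error
$o(r_j)$ on spheres of radii $r_j\to0$. He studies local injectivity under
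Lusin's condition (N) and a sign condition on the determinants. All these results
are finite-dimensional. In Banach spaces, Lakzian \cite{Lakz26} treats everywhere
differentiable mappings under additional conditions of nonexpansive type.

The aim of this paper is to prove a Hadamard theorem from estimates on a sequence
of spheres alone, in any dimension, and to find the optimal bound for the error.
In the setting of Theorem \ref{thm:Uderzo}, with continuous $h_x$, the main result
(Theorem \ref{thm:main}) allows one to replace (ii) by
\begin{equation}\label{eq:liminf}
 \liminf_{r\to0^+}\ \frac1r\sup_{\|z-x\|\le r}\|f(z)-h_x(z)\|\le\mu,
\end{equation}
with the same conclusion, provided that $\mu<\sigma/\sqrt2$. In fact, the error
has to be bounded only on the boundaries of a sequence of neighbourhoods of $x$.
This sequence may be arbitrarily sparse, and the approximation may change from
one term to the next. No local injectivity, discreteness of fibres or coherence
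of orientations is assumed. The domain can be any complete connected metric
space and the range any inner product space. For an arbitrary normed range,
$1/\sqrt2$ is replaced by $1/3$. Neither constant in Theorem \ref{thm:main} can be
increased (Theorem \ref{thm:sharp}). In $\R^n$, the whole range $\mu<\sigma$ is
recovered if (\ref{eq:liminf}) holds with an upper limit
(Corollary \ref{cor:calm}). This last statement contains
Theorem \ref{thm:Uderzo}.

Section \ref{Sect:2} introduces spherical estimators and proves the main theorem,
along with a local version and a version under Hadamard's integral condition.
Section \ref{Sect:3} deals with larger errors in $\R^n$. Section \ref{Sect:4}
establishes the optimality of the two constants, and Section \ref{Sect:5} records
what remains undecided.

Throughout, $(X,d)$ is a nonempty metric space and $Y\ne\{0\}$ is a real normed
space with unit sphere $\Sp$. Open and closed balls are written ${\rm B}(x;r)$ and
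${\rm B}[x;r]$. The interior, closure and boundary of a set $D$ are $\inte D$,
$\overline D$ and $\partial D$. The segment joining $y,y'\in Y$ is $[y,y']$, and
$\R_+=[0,\infty)$. Finally,
$$
 \theta_Y=\begin{cases}1/\sqrt2&\text{if the norm of $Y$ comes from an inner product},\\
 1/3&\text{otherwise}.\end{cases}
$$

\section{A scheme for global inversion from estimates on spheres}\label{Sect:2}

The following notion takes the place of strict estimators.

\begin{definition}[Spherical estimator]\label{def:est}
Let $f:X\to Y$, $x\in X$, $\sigma>0$ and $0\le\theta<1$. A {\it spherical
$(\sigma,\theta)$-estimator} of $f$ at $x$ is a pair $(D,h)$, where $D$ is a
bounded open neighbourhood of $x$ and $h:\partial D\to Y\setminus\{0\}$, such that:
\begin{itemize}
\item[(i)] $z\mapsto h(z)/\|h(z)\|$ is a homeomorphism of $\partial D$ onto $\Sp$;
\item[(ii)] $\|h(z)\|\ge\sigma d(z,x)$ for every $z\in\partial D$;
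\item[(iii)] $\|f(z)-f(x)-h(z)\|\le\theta\|h(z)\|$ for every $z\in\partial D$.
\end{itemize}
The mapping $f$ is {\it $(\sigma,\theta)$-estimable} at $x$ if it has such
estimators with $D$ of arbitrarily small diameter.
\end{definition}

\begin{remark}\label{rem:basic}
In the presence of (ii), an error bound $\mu d(z,x)$ implies (iii) with
$\theta=\mu/\sigma$, and then $\sigma(1-\theta)=\sigma-\mu$. Moreover, (ii) and
(iii) give
\begin{equation}\label{eq:wall}
 \|f(z)-f(x)\|\ge(1-\theta)\|h(z)\|\ge\sigma(1-\theta)\dist(x,\partial D)>0,
 \quad\forall z\in\partial D.
\end{equation}
In particular $\inf_{\partial D}\|h\|>0$. If $f$ is continuous at $x$, then
$\sup_{\partial D}\|h\|$ tends to $0$ with the diameter of $D$.
\end{remark}

\begin{example}[Local homeomorphisms]\label{ex:homeo}
Let $k$ map an open neighbourhood $U$ of $x$ homeomorphically onto an open subset
of $Y$, with $k(x)=f(x)$ and $\|k(z)-k(x)\|\ge\sigma d(z,x)$ on $U$. For small
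$r>0$, the set
$$
 D_r=\{z\in U:\ \|k(z)-k(x)\|<\sigma r\}
$$
satisfies $\overline{D_r}\subseteq{\rm B}[x;r]\subseteq U$, and $k$ maps
$\partial D_r$ homeomorphically onto $k(x)+\sigma r\Sp$. Hence $(D_r,k-k(x))$ is a
spherical $(\sigma,\theta)$-estimator as soon as $\|f-k\|\le\theta\sigma r$ on
$\partial D_r$. A continuous mapping $k$ with $k(x)=f(x)$, which is strongly
regular around $x$, has a neighbourhood $U$ as above for every $\sigma<\lop(k;x)$.
\end{example}

Ekeland's variational principle \cite{Ekel74} will be used in the following form.
If $K$ is a complete metric space, $\varphi:K\to\R_+$ is continuous, $c>0$ and
$x\in K$, then there is $x'\in K$ with $\varphi(x')+c\,d(x',x)\le\varphi(x)$ and
$$
 \varphi(z)+c\,d(z,x')>\varphi(x'),\quad\forall z\in K\setminus\{x'\}.
$$
A point $x'$ with the last property will be called {\it $c$-minimal} in $K$.

In Propositions \ref{pro:cover}, \ref{pro:exit} and \ref{pro:unique}, the mapping
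$f:X\to Y$ is continuous and $(\sigma,\theta)$-estimable at every point,
$y\in Y$ is fixed, and
$$
 \alpha=\sigma(1-\theta),\qquad\varphi(z)=\|f(z)-y\|.
$$
Solvability follows from a standard descent argument (compare \cite{AruZhu19}).

\begin{proposition}[Existence of solutions]\label{pro:cover}
Let $x\in X$ be such that $\{\varphi\le\varphi(x)\}$ is complete. Then there is
$x'\in X$ with $f(x')=y$ and $\alpha\,d(x,x')\le\|f(x)-y\|$.
\end{proposition}

\begin{proof}
Let $x'$ be $\alpha$-minimal in $\{\varphi\le\varphi(x)\}$, with
$\varphi(x')+\alpha d(x',x)\le\varphi(x)$. Suppose that $\varphi(x')>0$ and put
$v=(y-f(x'))/\varphi(x')$. Take an estimator $(D,h)$ at $x'$ with
$\sup\|h\|\le\varphi(x')$. There is $z\in\partial D$ with $h(z)=\rho v$, $\rho>0$,
and
$$
 \varphi(z)\le\|f(x')+\rho v-y\|+\theta\rho=\varphi(x')-(1-\theta)\rho
 \le\varphi(x')-\alpha d(z,x').
$$
Since $z\ne x'$, this contradicts minimality. Thus $\varphi(x')=0$.
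\end{proof}

The constant $\theta_Y$ enters only through the next geometric fact.

\begin{proposition}[Spherical caps]\label{pro:cap}
Let $0<\tau<\theta_Y$. There is $t_0>0$ such that, for every $v\in\Sp$, the set
$\Gamma_v=\{u\in\Sp:\ \dist(u,\R_+v)<\tau\}$ is connected and
\begin{equation}\label{eq:cap}
 \|v-tu\|\le1-\tau t,\quad\forall u\in\Gamma_v,\ \forall t\in[0,t_0].
\end{equation}
\end{proposition}

\begin{proof}
Let $u\in\Gamma_v$ and choose $s\ge0$ with $\|u-sv\|<\tau$. Then $1-\tau<s<2$.
The convex function $\lambda\mapsto\|u+\lambda v\|$ is less than $1$ at $-s$ and
equals $1$ at $0$, so it is at least $1$ on $\R_+$. Hence the points
$(u+\lambda v)/\|u+\lambda v\|$, $\lambda\ge0$, lie in $\Gamma_v$. They join $u$
to their limit $v$, which proves connectedness.

If $\tau<1/3$ and $0\le t\le1/2$, then
$$
 \|v-tu\|\le1-ts+t\tau\le1-(1-2\tau)t\le1-\tau t.
$$
If $Y$ is an inner product space and $\tau<1/\sqrt2$, then
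$\langle u,v\rangle>\sqrt{1-\tau^2}>\tau$ and
$$
 \|v-tu\|=\sqrt{1-2t\langle u,v\rangle+t^2}\le1-t\langle u,v\rangle+t^2/2.
$$
So one can take $t_0=2(\sqrt{1-\tau^2}-\tau)$.
\end{proof}

As a consequence, points which start near $x$ and whose images move straight
towards $y$ must all leave a suitable neighbourhood of $x$ through one connected
set. On that set $\varphi$ has decreased at a uniform rate.

\begin{proposition}[A connected exit set]\label{pro:exit}
Let $\theta<\theta_Y$. There is $c>0$ with the following property. For every $x$
with $\varphi(x)>0$ there are an open neighbourhood $D$ of $x$, an open convex set
$V\supseteq[f(x),y]$ and a connected set $\Sigma\subseteq\partial D$ such that:
\begin{itemize}
\item[(a)] $\varphi>0$ on $\overline D$;
\item[(b)] $\partial D\cap f^{-1}(V)\subseteq\Sigma$;
\item[(c)] $\varphi(z)+c\,d(z,x)\le\varphi(x)$ for every $z\in\Sigma$.
\end{itemize}
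\end{proposition}

\begin{proof}
Fix $\tau\in(\theta,\theta_Y)$, take $t_0$ from Proposition \ref{pro:cap} and set
$c=\sigma(\tau-\theta)$. Put $R=\varphi(x)$ and $v=(y-f(x))/R$. Choose an estimator
$(D,h)$ at $x$ so small that (a) holds and $\sup\|h\|\le t_0R$. With
$m=\inf\|h\|>0$, define
$$
 V=[f(x),y]+{\rm B}(0;(\tau-\theta)m),\qquad
 \Sigma=\{z\in\partial D:\ h(z)/\|h(z)\|\in\Gamma_v\}.
$$
The set $\Sigma$ is homeomorphic to $\Gamma_v$, hence connected.

Let $z\in\partial D$ and write $h(z)=\rho u$, with $u\in\Sp$ and
$m\le\rho\le t_0R$. If $f(z)\in V$, then $\|f(z)-f(x)-sv\|<(\tau-\theta)\rho$ for
some $s\ge0$. It follows that $\|\rho u-sv\|<\tau\rho$, so $u\in\Gamma_v$. This
proves (b). If $z\in\Sigma$, then (\ref{eq:cap}) gives
$$
 \varphi(z)\le\|Rv-\rho u\|+\theta\rho\le R-(\tau-\theta)\rho\le R-c\,d(z,x),
$$
which is (c).
\end{proof}

The next proposition is the core of the paper. The idea of proving injectivity by
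studying $\|f-y\|$ is found in Katriel's mountain pass argument \cite{Katr94} and
in \cite{Sain02}. Here neither local inverses nor compactness are available. They
are replaced by a maximality argument for pairs of open sets, which play the role
of basins of attraction.

\begin{proposition}[Uniqueness of solutions]\label{pro:unique}
Suppose that $\theta<\theta_Y$, that $X$ is connected and that
$\{\varphi\le\varphi(x)\}$ is complete for every $x\in X$. Then $f^{-1}(y)$
contains at most one point.
\end{proposition}

\begin{proof}
Write $z'\preceq z$ if $f(z')\in[f(z),y]$. This relation is transitive. Call a set
$O\subseteq X$ {\it descending} if, for every closed $K\subseteq X$ and every
$z\in O\cap K$, there is $z'\in O\cap K$ such that
$$
 z'\preceq z,\qquad\text{and either}\quad z'\notin\inte K\quad\text{or}\quad f(z')=y.
$$
Any union of descending sets is descending.

\smallskip
{\it Step 1. If $0<\epsilon\le\infty$ and $A$ is relatively open and closed in
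$\{\varphi<\epsilon\}$, then $A$ is descending. In particular, $X$ is descending.}

Let $K$ be closed and $z\in A\cap K$. The set $K'=A\cap K\cap f^{-1}([f(z),y])$
contains $z$ and is closed in $\{\varphi\le\varphi(z)\}$. Hence it has an
$\alpha$-minimal point $z'$. Suppose that $z'\in\inte K$ and $f(z')\ne y$. For
$0<t<\varphi(z')$, let $y_t$ be the point of $[f(z'),y]$ at distance $t$ from
$f(z')$. The set $\{\|f-y_t\|\le t\}$ is a closed subset of
$\{\varphi\le\varphi(z')\}$, so Proposition \ref{pro:cover} applies to $y_t$. It
gives $z_t\ne z'$ with $f(z_t)=y_t$ and
$$
 \alpha\,d(z_t,z')\le t=\varphi(z')-\varphi(z_t).
$$
Since $A\cap K$ is a neighbourhood of $z'$, one has $z_t\in K'$ for small $t$.
This contradicts minimality, so $z'$ is as required.

\smallskip
{\it Step 2. A maximal pair.}
Assume that $f(x_0)=f(x_1)=y$ with $x_0\ne x_1$. Take an estimator $(D_0,h_0)$ at
$x_0$ with $x_1\notin\overline{D_0}$. By (\ref{eq:wall}),
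$\epsilon=\inf_{\partial D_0}\varphi>0$. The open sets
$$
 A_0=\{\varphi<\epsilon\}\cap D_0,\qquad
 A_1=\{\varphi<\epsilon\}\setminus\overline{D_0}
$$
are nonempty and partition $\{\varphi<\epsilon\}$, so they are descending.
Consider the pairs $(O_0,O_1)$ of disjoint open descending sets with
$O_i\supseteq A_i$, ordered by inclusion in both entries. The union of a chain is
again such a pair. By Zorn's lemma there is a maximal pair $(O_0,O_1)$.

As $X$ is connected, the closed set $C=X\setminus(O_0\cup O_1)$ is nonempty.
Moreover $\varphi>0$ on $C$. Let $c$ be given by Proposition \ref{pro:exit}.
Ekeland's principle, applied to $C\cap\{\varphi\le\varphi(b)\}$ for some $b\in C$,
yields a point $x$ which is $c$-minimal in that set, hence in $C$. Take $D$, $V$
and $\Sigma$ for this $x$. By (c) and minimality, $\Sigma\cap C=\varnothing$. Being
connected, $\Sigma$ lies in one of the sets $O_i$, and by symmetry one may assume
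that it lies in $O_0$. By (b),
\begin{equation}\label{eq:exit}
 \partial D\cap f^{-1}(V)\subseteq O_0.
\end{equation}

\smallskip
{\it Step 3. Enlarging the pair.}
Let $N=D\cap f^{-1}(V)$, an open neighbourhood of $x$. Since $V$ is convex and
contains $y$, the relations $z\in N$ and $z'\preceq z$ imply $f(z')\in V$.

First, $N\cap O_1=\varnothing$. Otherwise, apply the descending property of $O_1$
to a point $z\in N\cap O_1$ and to $K=\overline D$. In view of (a), one obtains
$z'\in O_1\cap\partial D$ with $f(z')\in V$, contrary to (\ref{eq:exit}).

Second, $O_0\cup N$ is descending. It suffices to consider a closed set $K$ and a
point $z\in N\cap K$. As $X$ is descending and (a) holds, there is
$z_1\in K\cap\overline D$ with $z_1\preceq z$ and
$z_1\notin\inte(K\cap\overline D)$. Note that $f(z_1)\in V$. If $z_1\in D$, then
$z_1\in N$ and $z_1\notin\inte K$, so one can take $z'=z_1$. If
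$z_1\in\partial D$, then $z_1\in O_0$ by (\ref{eq:exit}). In this case the
descending property of $O_0$, applied to $z_1$ and $K$, gives the required
$z'\preceq z_1\preceq z$.

Thus $(O_0\cup N,O_1)$ is an admissible pair. Since $x\in N\setminus O_0$, this
contradicts maximality.
\end{proof}

The main result follows.

\begin{theorem}[Global invertibility via spherical estimators]\label{thm:main}
Let $X$ be a complete connected metric space, $Y$ a normed space, $f:X\to Y$,
$\sigma>0$ and $\theta\ge0$. Suppose that:
\begin{itemize}
\item[(i)] $f$ is continuous;
\item[(ii)] $f$ is $(\sigma,\theta)$-estimable at every point of $X$;
\item[(iii)] $\theta<1/3$, or $Y$ is an inner product space and $\theta<1/\sqrt2$.
\end{itemize}
Then
\begin{itemize}
\item[(t)] $f$ is a bijection of $X$ onto $Y$;
\item[(tt)] $f^{-1}$ is Lipschitz on $Y$ with constant $[\sigma(1-\theta)]^{-1}$.
\end{itemize}
\end{theorem}

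\begin{proof}
Propositions \ref{pro:cover} and \ref{pro:unique} apply to every $y\in Y$. They
show that $f$ is bijective and that $\alpha\,d(x,f^{-1}(y))\le\|f(x)-y\|$ for all
$x\in X$ and $y\in Y$.
\end{proof}

A continuous mapping satisfying (t) and (tt) is its own estimator, both here and
in Theorem \ref{thm:Uderzo}. Results of this kind are therefore to be compared by
what they demand of a given family of approximations. The next corollary makes
the comparison explicit. Its use of a lower limit is in the spirit of the theorem
of Heinonen and Koskela on the definition of quasiconformality \cite{HeiKos95}.

\begin{corollary}\label{cor:liminf}
Let $X$ be a Banach space, let $f:X\to Y$ be continuous and let
$0\le\mu<\theta_Y\sigma$. Suppose that at every $x\in X$ one of the following holds:
\begin{itemize}
\item[(i)] there is a continuous $h_x$, strongly regular around $x$, with
$h_x(x)=f(x)$ and $\lop(h_x;x)\ge\sigma$, which satisfies (\ref{eq:liminf});
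\item[(ii)] there are radii $r_j\to0^+$ and linear isomorphisms $A_j:X\to Y$ such
that $\|A_j^{-1}\|\le1/\sigma$ and $\|f(x+v)-f(x)-A_jv\|\le\mu r_j$ whenever
$\|v\|=r_j$.
\end{itemize}
Then $f$ is bijective and $f^{-1}$ is Lipschitz with constant $(\sigma-\mu)^{-1}$.
\end{corollary}

\begin{proof}
Take $\sigma'<\sigma$ and $\mu'>\mu$ with $\mu'<\theta_Y\sigma'$. Then $f$ is
$(\sigma',\mu'/\sigma')$-estimable at every $x$. In case (i) this follows from
Example \ref{ex:homeo}. In case (ii) one uses $D={\rm B}(x;r_j)$ and
$h(z)=A_j(z-x)$. Apply Theorem \ref{thm:main} and let
$(\sigma',\mu')\to(\sigma,\mu)$.
\end{proof}

\begin{example}
Identify $\R^2$ with $\mathbb C$ and consider the logarithmic spiral
$f(z)=ze^{i\log|z|}$, with $f(0)=0$. Away from $0$, its derivative in orthonormal
polar frames is $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. On each
circle centred at $0$, $f$ is a rotation. Hence Corollary \ref{cor:liminf}(ii)
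applies with $\sigma=1/2$ and any small $\mu>0$. In contrast,
Theorem \ref{thm:Uderzo} cannot be applied with a linear, or even positively
homogeneous, $h_0$. Indeed, $f(t)/t$ accumulates at every point of the unit circle
as $t\to0^+$, which forces $\mu\ge1+|h_0(1)|>\lop(h_0;0)$.
\end{example}

Since the metric of $X$ is arbitrary, the bound $\sigma$ may also decay at infinity.

\begin{corollary}[Hadamard's integral condition]
Let $X$ be a Banach space, let $\theta<\theta_Y$ and let
$\omega:\R_+\to(0,\infty)$ be continuous, with $\int_0^\infty\omega=\infty$. If
$f:X\to Y$ is continuous and $(\omega(\|x\|),\theta)$-estimable at each $x$, then
$f$ is bijective, $f^{-1}$ is locally Lipschitz and
$$
 \|f(x)-f(0)\|\ge(1-\theta)\int_0^{\|x\|}\omega(t)\,dt,\quad\forall x\in X.
$$
\end{corollary}

\begin{proof}
Let $d_\omega(z,z')$ be the infimum of $\int\omega(\|\cdot\|)\,ds$ over polygonal
paths from $z$ to $z'$. Then $d_\omega(0,x)\ge\int_0^{\|x\|}\omega$, and
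$d_\omega(z,z')/\|z-z'\|\to\omega(\|x\|)$ as $z,z'\to x$ with $z\ne z'$. On
${\rm B}[0;R]$ one also has
$d_\omega(z,z')\ge\min\{1,\|z-z'\|\}\min_{[0,R+1]}\omega$. It follows that $d_\omega$
is a complete metric inducing the norm topology. For this metric, $f$ is
$(\sigma,\theta)$-estimable everywhere, for each $\sigma\in(0,1)$. By
Theorem \ref{thm:main}, $f$ is bijective and
$\|f(z)-f(z')\|\ge(1-\theta)d_\omega(z,z')$, which gives the assertions.
\end{proof}

There is also a local version, to be compared with \cite[Theorem 1E.3]{DonRoc14}.

\begin{corollary}[Local inversion]
Let $\Omega$ be an open subset of a Banach space. Let $f:\Omega\to Y$ be continuous
and $(\sigma,\theta)$-estimable at every point, with $\theta<\theta_Y$. Then $f$ is
strongly regular around each $\bar x\in\Omega$, and
$\lop(f;\bar x)\ge\alpha=\sigma(1-\theta)$.
\end{corollary}

\begin{proof}
Take an estimator $(D,h)$ at $\bar x$, with $D$ inside a closed ball contained in
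$\Omega$. Put $3\epsilon=\inf_{\partial D}\|f-f(\bar x)\|>0$. Choose a ball
$U={\rm B}(\bar x;\delta)\subseteq D$ with
$f(U)\subseteq{\rm B}(f(\bar x);\epsilon)$. For $y\in{\rm B}(f(\bar x);\epsilon)$,
let $G$ be the component containing $U$ of $\{z\in D:\ \|f(z)-y\|<2\epsilon\}$. The
set $G$ is open. For $t<2\epsilon$, the set $\{z\in G:\ \|f(z)-y\|\le t\}$ has no
limit point on $\partial D$, so it is closed in the Banach space.
Propositions \ref{pro:cover} and \ref{pro:unique}, applied to $f|_G$, give a unique
$x_y\in G$ with $f(x_y)=y$, and
$$
 \alpha\|x-x_y\|\le\|f(x)-y\|,\quad\forall x\in U.
$$
The choice $x=\bar x$ shows that $x_y\in U$ for $y$ near $f(\bar x)$. The choice
$y=f(x')$, with $x'\in U$, gives $\alpha\|x-x'\|\le\|f(x)-f(x')\|$ on $U$.
\end{proof}

\section{Invertibility via topological degree}\label{Sect:3}

In $\R^n$ the restriction $\theta<\theta_Y$ can be lifted when $f$ is
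{\it discrete}, that is, when its fibres consist of isolated points. The method of
this section is the one known for differentiable mappings (compare
\cite{BaFeHa16,Gowd04,RadRad89}). Two classical facts are needed.
\begin{itemize}
\item[(D1)] If $f:\R^n\to\R^n$, $n\ge2$, is continuous, open and discrete, then $f$
is a local homeomorphism at each point where its local degree is $\pm1$
(see \cite{Cern64,Vais66} and \cite[Section I.4]{Rick93}).
\item[(D2)] A continuous open mapping $\R^2\to\R^2$ with totally disconnected
fibres is discrete (Sto\"\i low's theorem, see \cite{LuiPan20}).
\end{itemize}

\begin{theorem}[Global invertibility via degree]\label{thm:degree}
Let $f:\R^n\to\R^n$ be continuous and $(\sigma,\theta)$-estimable at every point,
with $\theta<1$. If $f$ is discrete, or if $n\le2$, then assertions (t) and (tt) of
Theorem \ref{thm:main} hold.
\end{theorem}

\begin{proof}
By Proposition \ref{pro:cover}, $f$ is open. It will be shown first that $f$ is a
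local homeomorphism. For $n=1$ this is clear, because a continuous open function
is strictly monotone. By (\ref{eq:wall}), a connected subset of a fibre which
contains $x$ lies in $D$ for every estimator $(D,h)$ at $x$. So the fibres are
totally disconnected, and by (D2) one may assume that $n\ge2$ and $f$ is discrete.

Fix $x$ and an estimator $(D,h)$ at $x$ with
$\overline D\cap f^{-1}(f(x))=\{x\}$. Let $g:\Sp\to\partial D$ be the inverse of
$h/\|h\|$, extended continuously to ${\rm B}[0;1]$. By the Jordan--Brouwer theorem,
$D$ is the only bounded component of $\R^n\setminus g(\Sp)$. By
Definition \ref{def:est}(iii), for $u\in\Sp$ the vector $f(g(u))-f(x)$ is not a
nonpositive multiple of $u$. Homotopy invariance and the product formula for the
degree \cite[Section 5]{Deim85} give
$$
 1=\deg(f\circ g,{\rm B}(0;1),f(x))=\deg(f,D,f(x))\cdot\deg(g,{\rm B}(0;1),x).
$$
Thus the local degree at $x$ is $\pm1$, and (D1) applies.

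For $z$ near $x$, Proposition \ref{pro:cover} gives $z'$ with $f(z')=f(z)$ and
$\alpha\|z'-x\|\le\|f(z)-f(x)\|$. Local injectivity forces $z'=z$. By
Example \ref{ex:homeo} with $k=f$, the mapping $f$ is $(\alpha,0)$-estimable at
every point, and Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{corollary}\label{cor:calm}
Theorem \ref{thm:Uderzo} remains true, for all $\mu<\sigma$, if its hypothesis (ii)
is replaced by the weaker requirement that $h_x$ be continuous near $x$ and
$$
 \limsup_{z\to x}\frac{\|f(z)-h_x(z)\|}{\|z-x\|}\le\mu.
$$
For $n\le2$, this inequality can be weakened further to (\ref{eq:liminf}).
\end{corollary}

\begin{proof}
Let $\mu<\mu'<\sigma'<\sigma$. In both cases $f$ is
$(\sigma',\mu'/\sigma')$-estimable everywhere, by Example \ref{ex:homeo}. In the
first case $\|f(z)-f(x)\|\ge(\sigma'-\mu')\|z-x\|$ for $z$ near $x$, so $f$ is
discrete. Apply Theorem \ref{thm:degree} and let $(\sigma',\mu')\to(\sigma,\mu)$.
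\end{proof}

\section{Optimality of the constants via a branched space}\label{Sect:4}

In infinite dimensions the constants $1/3$ and $1/\sqrt2$ cannot be improved, even
for mappings with finite fibres and with estimates on all small spheres. The
examples come from three half-spaces glued along their common boundary. The first
task is to identify such a space with $\ell_1$.

Give $\R^3$ the norm $|\xi|=|\xi_1|+|\xi_2|+|\xi_3|$ and consider the tripod
$T=\R_+e_1\cup\R_+e_2\cup\R_+e_3$. Products carry the sum metric. The
homeomorphism $\Psi$ in the next proof follows the idea by which Toru\'nczyk
\cite{Toru74} represented retracts as factors of normed spaces. A
reparametrization is added to make it Lipschitz.

\begin{proposition}\label{pro:tripod}
There is a Lipschitz homeomorphism of $T\times\ell_1$ onto $\ell_1$. (Its inverse is
only asserted to be continuous.)
\end{proposition}

\begin{proof}
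Define $r:\R^3\to T$ by $r(\xi)_i=\max\{0,\xi_i-\sum_{l\ne i}|\xi_l|\}$. This is a
retraction, and it is $1$-Lipschitz. Indeed, each coordinate is $1$-Lipschitz, and
if $r(\xi)_i>0$ and $r(\eta)_l>0$ with $i\ne l$, then
$$
 |r(\xi)-r(\eta)|\le\xi_i-|\xi_l|+\eta_l-|\eta_i|\le|\xi-\eta|.
$$
For $a\in T$ put $q(a,\xi)=a-r(a+\xi)$. Then $|q(a,\xi)|\le|\xi|$, and $q$ is
$1$-Lipschitz in $\xi$ and $2$-Lipschitz in $a$. The formula for $r$ shows that
$q(se_i,\xi)$ does not depend on $s$ for $s\ge|\xi|$. Hence, for $s,s'\ge0$,
\begin{equation}\label{eq:q}
 |q(se_i,\xi)-q(s'e_i,\xi)|\le2\big|\min\{s,|\xi|\}-\min\{s',|\xi|\}\big|.
\end{equation}

Let $W$ be the space of sequences $w=(w_j)_{j\ge1}$ in $\R^3$ with
$\|w\|=\sum_j2^j|w_j|<\infty$. It is isometric to $\ell_1$. Define
$\Psi:T\times W\to W$ by $\Psi(a,w)=t$, where
$$
 t_1=a+w_1,\qquad t_{j+1}=w_{j+1}+q(a,w_j).
$$
This mapping is $3$-Lipschitz in $w$, and it is continuous in $a$ by dominated
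convergence.

To invert $\Psi$, given $t\in W$, set $a_0=0$ and define
$\zeta_j=a_{j-1}+t_j$ and $a_j=r(\zeta_j)$. Since $|a_j-a_{j-1}|\le|t_j|$, the
points $a_j$ converge to some $a\in T$. The vectors $w_j=\zeta_j-a$ satisfy
$|w_j|\le2\sum_{l\ge j}|t_l|$, whence
\begin{equation}\label{eq:tail}
 \sum_{j\ge n}2^j|w_j|\le4\sum_{j\ge n}2^j|t_j|,\quad\forall n\ge1.
\end{equation}
Thus $w\in W$, and $\Psi(a,w)=t$. Conversely, if $\Psi(a',w')=t$, then
$a'+w'_j=\zeta_j$ by induction, so $a'=\lim\zeta_j=a$ and $w'=w$. The point $a$ is a
locally uniform limit of continuous functions of $t$. Hence $a$ and each $w_j$
depend continuously on $t$. By (\ref{eq:tail}), so does $w$. Therefore $\Psi$ is a
homeomorphism.

Now put
$$
 \lambda(s,w)=s+\sum_j2^j\min\{s,|w_j|\},\qquad s\ge0.
$$
This function is $1$-Lipschitz in $w$. For fixed $w$ it is an increasing
homeomorphism of $\R_+$ which does not decrease distances. Hence
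$\Lambda(se_i,w)=(\lambda(s,w)e_i,w)$ defines a homeomorphism of $T\times W$. By
(\ref{eq:q}),
\begin{align*}
 \|\Psi(se_i,w)-\Psi(s'e_i,w')\|&\le4|\lambda(s,w)-\lambda(s',w)|+3\|w-w'\|\\
 &\le4|\lambda(s,w)-\lambda(s',w')|+7\|w-w'\|.
\end{align*}
So $\Psi\circ\Lambda^{-1}$ is $7$-Lipschitz on each set $\R_+e_i\times W$. Points in
two different such sets are joined by a shortest path through $\{0\}\times W$, so
it is $7$-Lipschitz on $T\times W$.
\end{proof}

The homogeneous Mazur mapping $x\mapsto(x_j|x_j|)_j/\|x\|_2$, with $0\mapsto0$, is a
Lipschitz homeomorphism of $\ell_2$ onto $\ell_1$ (see
\cite[Section 9.1]{BenLin00}). Hence Proposition \ref{pro:tripod} also holds with
$T\times\ell_2$ as the domain.

An {\it $\ell_2$-manifold} is a separable metric space which is locally
homeomorphic to $\ell_2$. A closed subset $Z$ of such a manifold $N$ is a
{\it $Z$-set} if every continuous mapping of a compact metric space into $N$ is a
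uniform limit of continuous mappings into $N\setminus Z$. The following results
on $\ell_2$-manifolds $N$ and $N'$ will be used (see also \cite{Saka20}).
\begin{itemize}
\item[(M1)] If $Z\subseteq N$ is a $Z$-set and $\epsilon>0$, there is a
homeomorphism of $N$ onto $N\setminus Z$ which moves points by less than
$\epsilon$ \cite{AnHeWe69}.
\item[(M2)] A fine homotopy equivalence $Q:N\to N'$ is a uniform limit of
homeomorphisms of $N$ onto $N'$ \cite{Ferr77}. This applies, in particular, if $Q$
is continuous and has a continuous right inverse $J$ such that $J\circ Q$ is
homotopic to the identity through mappings $G_t$ with $Q\circ G_t=Q$.
\end{itemize}

From now on $Y$ is $\ell_1$ or $\ell_2$, with unit vectors $b_1,b_2,\dots$ Define a
linear functional of norm one by $\nu(y)=\sum_jy_j$ on $\ell_1$ and $\nu(y)=y_1$ on
$\ell_2$. Its kernel $Y_0$ is isomorphic to $Y$. Set
$$
 M=T\times Y_0,\qquad P(a,w)=\beta(a)b_1+w,\quad\text{where }\ \beta(a)=-a_1+a_2+a_3.
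$$
The mapping $P:M\to Y$ is positively homogeneous and $1$-Lipschitz. It sends the
page $\R_+e_1\times Y_0$ homeomorphically onto $\{\nu\le0\}$, and each of the other
two pages homeomorphically onto $\{\nu\ge0\}$. Applying $\nu$ to $P(m)-P(m')$, one
finds that
\begin{equation}\label{eq:page}
 d(m,m')\le3\|P(m)-P(m')\|\quad\text{if $m$ and $m'$ lie in the same page}.
\end{equation}

\begin{proposition}\label{pro:H}
If $\theta_Y<\theta<1$, there is a homeomorphism $H$ of $M$ onto $Y$ such that
$H(0)=0$ and $\|P(m)-H(m)\|\le\theta\|H(m)\|$ for every $m\in M$.
\end{proposition}

\begin{proof}
Put
$$
 L=P^{-1}(\Sp),\quad Z=\{y\in\Sp:\ |\nu(y)|=1\},\quad
 L^\circ=L\setminus P^{-1}(Z),\quad\Sp_0=\Sp\cap Y_0.
$$
A homeomorphism $\gamma$ of $(-1,1)\times\Sp_0$ onto $\Sp\setminus Z$ is given by
$$
 \gamma(t,u)=\begin{cases}
 (1+t)u^+-(1-t)u^-&\text{if }Y=\ell_1,\\
 \sin(\pi t/2)\,b_1+\cos(\pi t/2)\,u&\text{if }Y=\ell_2.
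 \end{cases}
$$
In the first line, $u^+$ and $u^-$ are the positive and negative parts of $u$, both
of norm $1/2$. In both lines, $\nu(\gamma(t,u))$ has the sign of $t$. Thus, with
$T^\circ=\{a\in T:\ |a|<1\}$, one can identify $L^\circ$ topologically with
$T^\circ\times\Sp_0$, page by page, so that $P$ becomes
$(a,u)\mapsto\gamma(\beta(a),u)$.

By radial projection, the spheres $\Sp$ and $\Sp_0$ are $\ell_2$-manifolds. So is
$L^\circ$, by Proposition \ref{pro:tripod}. So is $L$, which is locally homeomorphic
to $\Sp$ at its remaining points. Moreover, $Z$ and $P^{-1}(Z)$ are $Z$-sets in
$\Sp$ and $L$. To see this, add $\epsilon(b_n-b_{n+1})\in Y_0$ to the points of a
compact set, and normalize. The displacement is $O(\epsilon)$. For large $n$, the
resulting points of $\Sp$ (in the case of $L$, their images under $P$) have
coordinates of both signs, so they lie outside $Z$.

Let $t_*=1/3$ if $Y=\ell_1$, and $t_*=1/2$ if $Y=\ell_2$. Define a continuous
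function $\kappa:T^\circ\to(-1,1)$ by
$$
 \kappa(a)=\begin{cases}
 \beta(a)+t_*(1-|a|)&\text{on the first two legs},\\
 t_*&\text{on the third leg}.\end{cases}
$$
It maps the union of the first two legs homeomorphically onto $(-1,1)$. Therefore
$$
 Q:L^\circ\to\Sp\setminus Z,\qquad Q(a,u)=\gamma(\kappa(a),u),
$$
satisfies the condition in (M2), the homotopy being the contraction of the third
leg. Furthermore,
\begin{equation}\label{eq:ray}
 \forall m\in L^\circ\quad\exists s\in[0,1]:\quad\|Q(m)-sP(m)\|\le\theta_Y.
\end{equation}
Indeed, let $m=(a,u)$, $t=\beta(a)$ and $t'=\kappa(a)$. In $\ell_2$ one always has
$|t-t'|\le1/2$. So the angle between $Q(m)$ and $P(m)$ is at most $\pi/4$, and its
cosine serves as $s$. In $\ell_1$ one has $\|Q(m)-P(m)\|=|t-t'|$, so $s=1$ works if
$|t-t'|\le1/3$. Otherwise $a$ lies on the third leg and $t>t'=1/3$. Then
$s=(1+t')/(1+t)$ gives
$$
 \|Q(m)-sP(m)\|=\tfrac12\big[(1-t')-s(1-t)\big]\le\tfrac13.
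$$

Choose $\epsilon>0$ with $\theta_Y+3\epsilon<\theta$. By (M1), there are
homeomorphisms $g_1:L\to L^\circ$ and $g_2:\Sp\to\Sp\setminus Z$ within $\epsilon$
of the identity. By (M2), there is a homeomorphism $Q':L^\circ\to\Sp\setminus Z$
within $\epsilon$ of $Q$. Then $K=g_2^{-1}\circ Q'\circ g_1$ is a homeomorphism of
$L$ onto $\Sp$. By (\ref{eq:ray}), applied to $g_1(m)$, for each $m\in L$ the
inequality
$$
 \|K(m)-sP(m)\|<\theta
$$
has a solution $s\ge0$. This inequality is open in $m$ and convex in $s$, so a
partition of unity yields a continuous solution $s(m)\ge0$. Necessarily
$1-\theta<s(m)<1+\theta$. Consequently
$$
 H(\rho m)=\rho K(m)/s(m),\qquad m\in L,\ \rho\ge0,
$$
defines a homeomorphism of $M$ onto $Y$ with the required properties.
\end{proof}

\begin{theorem}[Optimality of $1/3$ and $1/\sqrt2$]\label{thm:sharp}
Let $Y=\ell_1$ and $1/3<\theta<1$, or let $Y=\ell_2$ and $1/\sqrt2<\theta<1$. There
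are $\sigma>0$ and a continuous mapping $f:\ell_1\to Y$ such that:
\begin{itemize}
\item[(t)] $f$ is not injective, and each fibre has at most two points;
\item[(tt)] for every $x\in\ell_1$ there is a homeomorphism $k$ of an open
neighbourhood $U$ of $x$ onto an open subset of $Y$, with $k(x)=f(x)$, such that
$$
 \|k(z)-k(x)\|\ge\sigma\|z-x\|,\qquad\|f(z)-k(z)\|\le\theta\|k(z)-k(x)\|,
 \quad\forall z\in U.
$$
\end{itemize}
In particular, $f$ is $(\sigma,\theta)$-estimable at every point.
\end{theorem}

\begin{proof}
By Proposition \ref{pro:tripod} and the comment following it, there is a
homeomorphism $\Phi:M\to\ell_1$ with a Lipschitz constant $c_\Phi$. Put
$f=P\circ\Phi^{-1}$ and $\sigma=1/(6c_\Phi)$. Assertion (t) follows from the
description of $P$.

Let $x=\Phi(m_0)$, with $m_0=(a_0,w_0)$. If $a_0\ne0$, then $m_0$ is interior to a
page, and by (\ref{eq:page}) one can take $k=f$ near $x$. If $a_0=0$, define a
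homeomorphism $k:\ell_1\to Y$ by
$$
 k(\Phi(a,w))=w_0+H(a,w-w_0).
$$
For $z=\Phi(a,w)$ and $m=(a,w-w_0)$, one has $k(z)-k(x)=H(m)$ and
$f(z)-k(z)=P(m)-H(m)$. Proposition \ref{pro:H} gives the second inequality in (tt),
and also $\|P(m)\|\le2\|H(m)\|$. By (\ref{eq:page}),
$$
 \|z-x\|\le c_\Phi\,d(m,0)\le3c_\Phi\|P(m)\|\le6c_\Phi\|H(m)\|,
$$
which is the first inequality. The last assertion follows from
Example \ref{ex:homeo}.
\end{proof}

\section{Conclusions}\label{Sect:5}

Global invertibility, with the Lipschitz constant known from the strict theory,
follows from estimates on one sequence of spheres at each point. The threshold
for the relative error is $1/3$ in the class of normed ranges and $1/\sqrt2$ in the
class of inner product ranges. In $\R^n$ every relative error below $1$ is
admissible if the estimates hold on all small spheres, or if $n\le2$.

Three questions are not settled here. The first is whether
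Theorem \ref{thm:main} holds at the endpoint $\theta=\theta_Y$. The second is
whether discreteness can be omitted from Theorem \ref{thm:degree} when $n\ge3$ and
$1/\sqrt2\le\theta<1$. The third concerns the best constants in
Corollary \ref{cor:liminf}: Theorem \ref{thm:sharp} proves optimality for spherical
estimators, but not for the narrower classes of approximations used in that
corollary.

\end{document}
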